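\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{define}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HV}{\mathcal{H}(V)}
\newcommand{\HE}{\mathcal{H}(E)}
\newcommand{\var}{\mathrm{var}_p}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}

\title{The Second Eigenvalue of the Hypergraph $p$-Laplacian:\\
A Regularization View}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering with the hypergraph $p$-Laplacian of Saito, Mandic and Suzuki
rests on their theorem that the second smallest $p$-eigenvalue is the minimum
of the $p$-Dirichlet sum divided by the $p$-variance. In this paper, we give a
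simpler proof. A function is an eigenvector exactly when it solves a convex
regularization problem whose datum is twice the function itself. From this
observation, one half of the theorem follows by midpoint convexity of $|x|^p$,
and the other half by a substitution. The proof uses no derivative or
subgradient of the $p$-variance and no nonlinear orthogonality relation. It
covers all $p>1$, and also $p=1$ in the usual set-valued sense. We further show
that the other theorem of the same paper, on the convergence of an update
rule, fails for every $p>2$.
\end{abstract}

\section{Introduction}

Spectral clustering splits a graph according to the second eigenvector of its
Laplacian. In the linear case, this vector minimizes the Rayleigh quotient on
the orthogonal complement of the first eigenvector. Eigenvectors of the
$p$-Laplacian need not be orthogonal, so one changes the quotient instead. Its
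denominator becomes the \emph{$p$-variance}, the $p$th power of the distance to
the line spanned by the first eigenvector \citep{Amg,BH}.

\citet{SMS} constructed a $p$-Laplacian on hypergraphs from a gradient and a
divergence. Their Theorem~15 identifies the minimum of the modified quotient
with the second smallest $p$-eigenvalue, and recovers an eigenvector from every
minimizer. It is the basis of their $p$-normalized cut, and we refer to it as
their main theorem. Results of this kind are also known for the graph
$1$-Laplacian \citep{HB}, for other hypergraph Laplacians \citep{LM,JMZ}, and
for general pairs of homogeneous functions \citep{JZ}. The difficulty is that
the $p$-variance is itself defined by a minimization. Saito et al.\
differentiate through this inner problem. The shortest earlier argument that we
know is due to \citet{HL}, and uses a subgradient of the $p$-variance instead.
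Both arguments pass through the nonlinear orthogonality relation that
characterizes the inner minimizer.

In this paper, we prove the theorem without analyzing the inner problem. We
perturb a candidate eigenvector $\varphi$ by $+h$ in the Dirichlet sum $S_p$
and by $-h$ in the norm. The eigenvalue equation then says that $h=0$ minimizes
the convex function
\[
S_p(\varphi+h)+\lambda\|\varphi-h\|_p^p .
\]
For a centered minimizer of the quotient this is checked by averaging, because
the two perturbations cancel at their midpoint. Conversely, taking $h$ along
the first eigenvector bounds the eigenvalue of any other eigenvector from
below.

The only other theorem of \citet{SMS}, their Theorem~10, asserts that an update
rule converges for arbitrary $p$. It cannot be proved in that generality, as we
show by an example on two nodes. \emph{Complete proofs are collected in the
appendices}, and none of them relies on a result of that paper.

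\section{Differential Operators on Hypergraphs}

\subsection{Preliminary Definitions}

We work in the setting of \citet{SMS}. A \emph{hypergraph} $G=(V,E)$ has a
finite nonempty node set $V$. An \emph{edge} is an ordered tuple
$e=[v_1,\dots,v_{\delta_e}]$ of $\delta_e\ge2$ distinct nodes, with a weight
$w(e)>0$, and we write $e_{[1]}=v_1$. Every node is assumed to lie in an edge.
We call $G$ \emph{undirected} if each reordering of an edge is an edge of the
same weight, and \emph{connected} if any two nodes are joined by a chain of
intersecting edges.

The \emph{degree} $d(v)$ is the total weight of the edges containing $v$, where
the reorderings of an undirected edge count once. The main theorem uses only
that $d(v)>0$. With $D$ the diagonal matrix of degrees, we put
\[
z\coloneqq D^{1/2}\mathbf 1 .
\]
The spaces $\HV$ and $\HE$ of real functions on nodes and on edges carry the
inner products
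\[
\langle f,g\rangle=\sum_{v\in V}f(v)g(v),\qquad
\langle f,g\rangle_{\HE}=\sum_{e\in E}\frac{f(e)g(e)}{\delta_e!}.
\]
Throughout, $1\le p<\infty$ and $\|\psi\|_p^p=\sum_v|\psi(v)|^p$.

\subsection{Gradient and Laplace Operators}

\begin{define}
The gradient $\nabla\colon\HV\to\HE$ is the linear map
\begin{equation}\label{grad}
(\nabla\psi)(e)=\sqrt{\frac{w(e)}{\delta_e-1}}\,
\sum_{i=1}^{\delta_e}
\left(\frac{\psi(v_i)}{z(v_i)}-\frac{\psi(v_1)}{z(v_1)}\right),
\end{equation}
and $-\dv$ is its adjoint. The $p$-Dirichlet sum is
\[
S_p(\psi)=\sum_{v\in V}\|\nabla\psi(v)\|^p,\qquad
\|\nabla\psi(v)\|^2=\sum_{e:\,e_{[1]}=v}\frac{(\nabla\psi)(e)^2}{\delta_e!}.
\]
For $p>1$, the $p$-Laplacian is
$\Delta_p\psi=-\dv(\|\nabla\psi\|^{p-2}\nabla\psi)$. On an edge $e$, the norm
is evaluated at $e_{[1]}$, and the product is $0$ if this norm vanishes.
\end{define}

\begin{define}
Let $\xi_p(x)=|x|^{p-1}\sgn(x)$, applied to functions node by node. A nonzero
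$\varphi\in\HV$ is a $p$-eigenvector with $p$-eigenvalue $\lambda\in\R$ if
\begin{equation}\label{eigen}
\Delta_p\varphi=\lambda\,\xi_p(\varphi).
\end{equation}
\end{define}

For $p=1$ we follow the standard set-valued convention \citep{HB}. Write
\[
\partial f(\varphi)=\{g: f(\psi)\ge f(\varphi)+\langle g,\psi-\varphi\rangle
\text{ for all }\psi\}
\]
for the subdifferential of a convex function $f$. Then
$\Delta_1\coloneqq\partial S_1$ and $\xi_1(0)\coloneqq[-1,1]$, and
Eq.~\eqref{eigen} means that its two sides have a common element. This
$\Delta_1$ agrees with the divergence formula whenever no $\|\nabla\psi(v)\|$
vanishes.

The next proposition lists everything that we need from the hypergraph.

\begin{proposition}\label{basic}
\leavevmode
\begin{enumerate}
\item[(a)] $S_p$ is convex and continuous, and
$S_p(t\psi+cz)=|t|^pS_p(\psi)$ for all $t,c\in\R$.
\item[(b)] For $p>1$, $S_p$ is differentiable with gradient $p\Delta_p$.
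\item[(c)] Every eigenpair satisfies $S_p(\varphi)=\lambda\|\varphi\|_p^p$.
The smallest $p$-eigenvalue is $0$, with eigenvector $z$.
\item[(d)] If $G$ is undirected and connected, then $S_p$ vanishes only on
$\R z$.
\end{enumerate}
\end{proposition}

\section{Hypergraph Regularization}

\subsection{Eigenvectors as Solutions of a Regularization Problem}

Eq.~\eqref{eigen} is usually viewed as the critical point equation of
$S_p-\lambda\|\cdot\|_p^p$, a difference of convex functions. Reversing the
perturbation in the second term turns the difference into a sum.

\begin{lemma}\label{reflect}
Let $\lambda\ge0$ and $\varphi\ne0$. Then $\varphi$ is a $p$-eigenvector with
$p$-eigenvalue $\lambda$ if and only if
\begin{equation}\label{criterion}
S_p(\varphi+h)+\lambda\|\varphi-h\|_p^p
\;\ge\; S_p(\varphi)+\lambda\|\varphi\|_p^p
\qquad\text{for all }h\in\HV .
\end{equation}
\end{lemma}

In other words, $\varphi$ minimizes $S_p(\psi)+\lambda\|\psi-y\|_p^p$ for the
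datum $y=2\varphi$.

\subsection{The Gauss--Jacobi Update Rule}

This subsection is independent of the main theorem. Let $G$ be undirected, let
$y\in\{-1,0,1\}^V$ be a vector of labels, and let $\mu>0$. To minimize
$S_p(\psi)+\mu\|\psi-y\|_2^2$, \citet{SMS} start from $\psi^{(0)}=y$ and iterate
\begin{equation}\label{update}
\psi^{(t+1)}(v)=
\frac{2\mu y(v)-p\sum_{u\ne v}l^{(t)}(u,v)\,\psi^{(t)}(u)}
{p\,l^{(t)}(v,v)+2\mu},
\end{equation}
where $l^{(t)}$ is the matrix of the linear map
$h\mapsto-\dv(\|\nabla\psi^{(t)}\|^{p-2}\nabla h)$. Their Theorem~10 claims
convergence for every $p$, together with a closed form for $p=2$. Their proof
for general $p$ infers convergence from the existence of a fixed point, which
does not rule out cycles.

Let $W$ have zero diagonal and entries $W(u,v)=\sum w(e)/(\delta_e-1)$, summed
over the undirected edges containing $u$ and $v$. Put $Q=D^{-1/2}WD^{-1/2}$,
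$\alpha=1/(1+\mu)$ and $\beta=\mu/(1+\mu)$.

\begin{proposition}\label{cycle}
For $p=2$, the sequence~\eqref{update} converges to the minimizer
$\beta(I-\alpha Q)^{-1}y$. For every $p>2$, there are $G$, $y\neq0$ and $\mu$
for which the sequence is $y,0,y,0,\dots$. For every $1\le p<2$, there are $G$,
$y$ and $\mu$ for which its second step is undefined.
\end{proposition}

\section{Hypergraph $p$-Normalized Cut}

\subsection{The Second Smallest $p$-Eigenvalue}

The relaxed $p$-normalized cut problem is to minimize
\[
R_p^{(2)}(\psi)=\frac{S_p(\psi)}{\var(\psi)},\qquad\text{where}\quad
\var(\psi)=\min_{c\in\R}\|\psi-cz\|_p^p,
\]
over $\psi\notin\R z$. A minimizing $c$ is called a \emph{$p$-mean} of $\psi$.

The \emph{second smallest $p$-eigenvalue} $\lambda_p^{(2)}$ is the least
$p$-eigenvalue that has an eigenvector outside $\R z$. Its existence is part of
the theorem below. If $G$ is undirected and connected, then
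Proposition~\ref{basic} shows that an eigenvector has eigenvalue $0$ exactly
when it lies in $\R z$. In that case $\lambda_p^{(2)}$ is the least positive
element of the whole spectrum.

\begin{theorem}[{\citealp[Theorem~15]{SMS}}]\label{main}
Let $1\le p<\infty$. The quotient $R_p^{(2)}$ attains its global minimum, and
this minimum equals $\lambda_p^{(2)}$. For every global minimizer $\psi^*$ and
every $c^*\in\argmin_c\|\psi^*-cz\|_p^p$, the function $\psi^*-c^*z$ is a
$p$-eigenvector with $p$-eigenvalue $\lambda_p^{(2)}$. In addition,
$R_p^{(2)}(t\psi+cz)=R_p^{(2)}(\psi)$ for all $t\ne0$ and $c\in\R$.
\end{theorem}

The original statement writes $c$ for the shift $cz$, and places the sum inside
the absolute value in the formula for $c^*$. We read both expressions as they
appear in the appendix of that paper.

\medskip\noindent
{\bf Remark 1.} The set-valued convention at $p=1$ is necessary. On the path
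with edge weights $1$ and $2$ we have $z=(1,\sqrt3,\sqrt2)$. Every element of
$\Delta_1\varphi$ is orthogonal to $z$, but no nonzero vector in
$\{-1,0,1\}^3$ is. With $\sgn(0)=0$ there would be no positive eigenvalue.

\subsection{Comparison to Existing Proofs}

\citet{SMS} adapt the proof of \citet{BH}, which builds on \citet{Amg}. They
characterize the $p$-mean by the relation
\begin{equation}\label{orth}
\langle\xi_p(\psi-cz),z\rangle=0,
\end{equation}
differentiate the $p$-variance through the $p$-mean, and compare the
derivatives of two Rayleigh quotients. For the concluding step they refer to
B\"uhler and Hein. The range $1<p<2$, where $\xi_p$ is not smooth, is examined
for domains and graphs by \citet{Sab}. For graphs and $p=1$, \citet{HB} obtain
the eigenvector from an analysis of their inverse power method.
\citet[Theorem~2.1]{JZ} prove a more general eigenvalue formula in the
framework of Clarke subdifferentials.

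The closest work is that of \citet[Propositions~2.2 and~2.3, Remark~2.4 and
Example~2.12]{HL}. They treat the Neumann $p$-Laplacian on the quotient of
$L^p$ by the constants, and their argument transfers to hypergraphs for $p>1$.
Like ours, it needs a compactness argument and the facts in
Proposition~\ref{basic}. Even with the quotient space removed, it then takes
the following steps.
\begin{enumerate}
\item Derive Eq.~\eqref{orth} at the $p$-mean of a minimizer.
\item Deduce that $p\,\xi_p(\varphi)$ is a subgradient of $\var$ at the
centered minimizer $\varphi$. This amounts to computing the duality map of the
quotient, which they leave as a routine verification.
\item Transfer this subgradient from $\var$ to $S_p$.
\item For the converse, show that an eigenvector with nonzero eigenvalue
satisfies Eq.~\eqref{orth} with $c=0$, and that this forces its $p$-mean to be
$0$.
\end{enumerate}
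Our proof replaces these four steps by Lemma~\ref{reflect}, used once in each
direction. Eq.~\eqref{orth} never occurs, and the $p$-mean enters only through
its definition. As a result, the case $p=1$ needs no discussion of medians or
of signs at the zeros of $\varphi$.

The two ideas that we combine have precedents. It is known that nonlinear
eigenvectors solve regularization problems whose data are multiples of
themselves \citep{BB13}, and Lemma~\ref{reflect} is an instance of the
optimality condition for $p$-proximal maps \citep[Proposition~2.1]{BB22}. Our
averaging step is a midpoint form of the envelope principle of \citet{BS}: a
convex function that is touched from above by a differentiable convex function
has the same gradient at the point of contact. Here $\lambda\var$ is touched
from above by both $S_p$ and $\lambda\|\cdot\|_p^p$. Our contribution is the
proof of Theorem~\ref{main} that results from this combination.

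\section{Conclusion}

We have proved the variational characterization of the second hypergraph
$p$-eigenvalue for all $p\ge1$ by rewriting the eigenvalue equation as a convex
minimization. The argument uses only the convexity, homogeneity and shift
invariance of the Dirichlet sum, so it applies to other hypergraph energies
with these properties. We have also shown that the update rule~\eqref{update}
can cycle when $p>2$. We have not determined for which data it converges when
$p\ne2$.

\appendix

\section{Proof of Proposition~\ref{basic}}

(a) Each map $\psi\mapsto\|\nabla\psi(v)\|$ is a seminorm, and $\nabla z=0$ by
Eq.~\eqref{grad}.

\medskip\noindent
(b) For $p>1$, the function $x\mapsto\|x\|^p$ on a Euclidean space is
differentiable. Its gradient is $p\|x\|^{p-2}x$, read as $0$ at the origin. By
the chain rule, $S_p$ is differentiable, and its derivative at $\psi$ in the
direction $h$ is
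\[
p\,\bigl\langle\|\nabla\psi\|^{p-2}\nabla\psi,\nabla h\bigr\rangle_{\HE}
=p\,\langle\Delta_p\psi,h\rangle .
\]

\noindent
(c) For $p>1$, taking $h=\psi=\varphi$ above gives
$\langle\Delta_p\varphi,\varphi\rangle=S_p(\varphi)$. For $p=1$ and
$g\in\partial S_1(\varphi)$, the subgradient inequality at $0$ and at
$2\varphi$ gives $\langle g,\varphi\rangle=S_1(\varphi)$. In either case,
pairing Eq.~\eqref{eigen} with $\varphi$ yields
$S_p(\varphi)=\lambda\|\varphi\|_p^p$, so $\lambda\ge0$. Since $z$ minimizes
$S_p$, it is an eigenvector with eigenvalue $0$.

\medskip\noindent
(d) If $S_p(\psi)=0$, then $\nabla\psi=0$. By Eq.~\eqref{grad}, the value of
$\psi/z$ at the first node of an edge equals its average over that edge. Any
node of the edge can be listed first, so $\psi/z$ is constant on each edge. By
connectedness it is constant on $V$. \qed

\section{Proof of Lemma~\ref{reflect}}

The function $F(h)=S_p(\varphi+h)+\lambda\|\varphi-h\|_p^p$ is convex. For
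$p>1$ it is differentiable, and its gradient at $h=0$ is
$p\,(\Delta_p\varphi-\lambda\xi_p(\varphi))$. This gradient vanishes if and
only if $0$ minimizes $F$.

For $p=1$ we use the sum rule: $\partial(f+g)=\partial f+\partial g$ for convex
functions $f,g\colon\R^n\to\R$ \citep[Theorem~23.8]{Roc}. It gives
$\partial F(0)=\Delta_1\varphi-\lambda\xi_1(\varphi)$. By the definition of the
subdifferential, this set contains $0$ if and only if $0$ minimizes $F$. \qed

\section{Proof of Theorem~\ref{main}}

\paragraph{The minimum exists.}
Replacing $\psi$ by $t\psi+cz$ multiplies both $S_p$ and $\var$ by $|t|^p$,
which proves the invariance of $R_p^{(2)}$. Hence $R_p^{(2)}$ takes all its
values on the unit sphere of $z^\perp$. It is continuous on this compact set,
because $\var^{1/p}$ is the distance to the line $\R z$. So it has a minimum
$\lambda\ge0$, and
\begin{equation}\label{poincare}
S_p(\psi)\ge\lambda\,\var(\psi)\qquad\text{for all }\psi\in\HV,
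\end{equation}
both sides being zero on $\R z$.

\paragraph{Every minimizer gives an eigenvector.}
Put $\varphi=\psi^*-c^*z\notin\R z$. Then $\var(\varphi)=\|\varphi\|_p^p$ and
$S_p(\varphi)=\lambda\|\varphi\|_p^p$. Given $h\in\HV$, let $c$ be a $p$-mean
of $\varphi+h$. We obtain
\begin{align*}
S_p(\varphi+h)+\lambda\|\varphi-h\|_p^p
&\ge\lambda\bigl(\|\varphi+h-cz\|_p^p+\|\varphi-h\|_p^p\bigr)
&&\text{by Eq.~\eqref{poincare}}\\
&\ge2\lambda\,\|\varphi-\tfrac c2z\|_p^p
&&\text{by convexity of }|x|^p\\
&\ge2\lambda\,\|\varphi\|_p^p
&&\text{since }\var(\varphi)=\|\varphi\|_p^p .
\end{align*}
The last expression equals $S_p(\varphi)+\lambda\|\varphi\|_p^p$. By
Lemma~\ref{reflect}, $\varphi$ is an eigenvector with eigenvalue $\lambda$.

\paragraph{No eigenvector outside $\R z$ has a smaller eigenvalue.}
Let $\varphi\notin\R z$ be any eigenvector, with eigenvalue $\nu\ge0$.
Lemma~\ref{reflect} with $h=cz$ gives
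$\nu\|\varphi-cz\|_p^p\ge\nu\|\varphi\|_p^p$ for every $c$. Together with
Proposition~\ref{basic}(c) and Eq.~\eqref{poincare}, this yields
\[
\nu\,\var(\varphi)\ge\nu\|\varphi\|_p^p=S_p(\varphi)\ge\lambda\,\var(\varphi).
\]
As $\var(\varphi)>0$, we get $\nu\ge\lambda$. Therefore
$\lambda=\lambda_p^{(2)}$. \qed

\section{Proof of Proposition~\ref{cycle}}

For $p=2$ we repeat the standard contraction argument, which \citet{SMS} also
give. Put $x=D^{-1/2}\psi$. By Eq.~\eqref{grad}, an undirected edge $e$
contributes $\frac{w(e)}{\delta_e-1}\sum_{\{u,v\}\subset e}(x(u)-x(v))^2$ to
$S_2(\psi)$. Hence $l^{(t)}=I-Q$, and Eq.~\eqref{update} becomes
$\psi^{(t+1)}=\alpha Q\psi^{(t)}+\beta y$. The symmetric matrix $Q$ is similar
to the stochastic matrix $D^{-1}W$, so $\|Q\|_2\le1$. The iteration is
therefore a contraction, with limit $\psi=\beta(I-\alpha Q)^{-1}y$. This limit
solves $(I-Q)\psi+\mu(\psi-y)=0$, so it minimizes the strictly convex
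objective.

For $p\ne2$, take two nodes joined by one undirected edge of weight $1$, and
let $y=(1,-1)$. If $\psi^{(t)}=sy$, the gradient has norm $\sqrt2\,|s|$ at both
nodes. With $a=(\sqrt2\,|s|)^{p-2}$ we have
\[
l^{(t)}=a\begin{pmatrix}1&-1\\-1&1\end{pmatrix},
\qquad
\psi^{(t+1)}=\frac{2\mu-pas}{2\mu+pa}\,y .
\]
Choose $\mu=p\,2^{p/2-2}$. Then $s=1$ gives $\psi^{(1)}=0$. If $p>2$, then
$s=0$ gives $a=0$ and $\psi^{(2)}=y$, so the sequence has period two. If $p<2$,
then $a$ is undefined at $s=0$, and so is the second step. \qed

\end{document}
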